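# Efficient Bregman Projections onto the Base Polytopes of Deep Submodular Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The permutahedron is the base polytope of a concave function of cardinality. We study the much larger class of submodular functions that are built from modular functions by addition, concave composition, and minimization over hidden elements. Elements may be repeated freely, but subformulas are not shared. The class contains sums of overlapping permutahedra, tree-structured deep submodular functions, and nested concave functions of maximum flows.

Consider formulas of size $p$ and depth $D$, with numbers bounded by $U$, in which minimizations and non-monotone sums are nested a bounded number of times. We compute an $\epsilon$-close Bregman projection onto the base polytope, or onto a nonempty intersection of two such polytopes, in $p^{1+o(1)}(D\log\frac{pU}{\epsilon})^{O(1)}$ real operations. The algorithm is deterministic and applies to separable divergences that are strongly convex and $\frac12$-Hölder continuous. The same bound holds for minimizing the formula, and the minimizer is exact for integer-valued formulas. The main step shows that, around every feasible point, the polytope is approximated by a sparse flow network, and that this property survives $D$ concave compositions at a cost polynomial in $D$. Extending the projection bound to shared subformulas would give almost-linear triangle detection.

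## 1 Introduction

For $c_1\ge\dots\ge c_n$, the convex hull $\mathcal{PH}(c)$ of the permutations of $c$ is the base polytope of $S\mapsto g(|S|)$, where $g(j)=c_1+\dots+c_j$. If $c$ has $d$ distinct entries, then $g$ has $d$ linear pieces, and the usual flow description of $\mathcal{PH}(c)$ has about $nd$ arcs. Lim and Wright (2016) showed that projection is much cheaper than this description suggests. For the Euclidean and entropic divergences it takes $O(n\log d)$ time.

We ask whether a concave function remains this cheap when its argument is no longer a cardinality. The argument could be a matching number, a maximum flow, or a sum of other concave functions on overlapping sets. Given submodular functions $F_1,F_2$ built in this way, with base polytopes $B(F_1),B(F_2)$, the problem is

$$\operatorname*{arg\,min}_{x\in B(F_1)\cap B(F_2)}\ \sum_{i=1}^n\Delta_{\phi_i}(x_i,z_i).\tag{1}$$

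Taking $F_1=F_2$ gives projection onto one polytope. Sorting $z$ no longer identifies the constraints that can be active. The usual flow description makes one copy of the argument for each linear piece, so $D$ nested compositions can multiply its size by $d^D$. We remove this factor.

**Theorem 1.1.** *Fix $k$. Let $F_1,F_2$ be formulas (Definition 2.1) on the same ground set, with total size $p$, depth at most $D$, glue depth at most $k$, and bound $U$. Let $0<\epsilon\le\frac12$. Each of the following can be computed deterministically in*

$$p^{1+o(1)}\,\Big(D\log\frac{pU}{\epsilon}\Big)^{O(1)}$$

*operations in the real-number model of Section 2, where the exponent depends only on $k$.*

*(a) A point within $\ell_\infty$-distance less than $\epsilon$ of the solution of (1), provided that (1) is feasible and the divergence satisfies Assumption 2.2.*

*(b) A set $S$ with $F_1(S)\le\min F_1+\epsilon$. If $F_1$ is integer-valued, then $S$ is a minimizer.*

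The time is almost linear whenever $D$ and $\log(U/\epsilon)$ are $p^{o(1)}$. The same bound holds for submodular flows with Lipschitz convex costs, given a feasible starting flow (Theorems 3.3 and 5.5). Table 1 compares the networks involved.

| Function | Arcs in the standard exact network | Arcs in each network used here |
|---|---|---|
| Concave function with $d$ pieces of a maximum flow on $p$ arcs | $O(pd)$ | $p\lambda^{O(1)}$ |
| Deep submodular formula with $d$ pieces per unit | $O(pd^D)$ | $p(D\lambda)^{O(1)}$ |
| Deep submodular formula with smooth units | one copy of each argument per attainable value | $p(D\lambda)^{O(1)}$ |

Table 1: Network sizes, with $\lambda=\log(pU/\epsilon)$. The middle column results from applying the threshold construction of Kohli et al. (2009) and Stobbe and Krause (2010) at every unit.

We do not represent the polytope exactly. At each iterate $x$ we build a *model*, which is a sparse network whose cuts approximate the residual function $F(S)-x(S)$. One minimum-cost flow in the model closes a fixed fraction of the optimality gap. The difficulty is that models cannot simply be composed. The residual of $g\circ f$ contains a residual of $f$ multiplied by a slope of $g$, and that slope depends on $S$. Our main contribution is the construction `ScaleAndSwitch`, which performs these multiplications approximately inside a single network.

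Section 2 defines formulas. Section 3 reduces optimization to the construction of models, and Section 4 treats the base case of one concave function. Section 5 contains the composition theorem. Section 6 deduces Theorem 1.1, and Section 7 explains why subformulas are not shared. Proofs omitted from the text are in the appendix.

**Prior Work.** Lim and Wright (2016) and Moondra et al. (2021) project onto a single permutahedron by isotonic optimization. For sums of cardinality-based terms, Kolmogorov (2012) gives an exact minimization algorithm that is quadratic in $p$, up to logarithmic factors. Veldt et al. (2021) obtain a multiplicative $(1+\epsilon)$-approximation from a network with $O(\epsilon^{-1}p\log p)$ arcs.

Deep submodular functions were introduced by Dolhansky and Bilmes (2016). Bilmes and Bai (2017) show that they strictly extend sums of concave functions of modular functions, and that the class grows with depth. We know of no published almost-linear algorithm for minimizing them, even with two concave layers. The general method of Lee et al. (2015) uses $O(n^2\log(nU))$ evaluations of the whole formula.

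The closest method is that of Axiotis et al. (2021), and the outer iteration of Section 3 is their idea. They approximate residual functions by graph cuts, using a construction of Devanur et al. (2013). For a term on $n$ elements, both the number of arcs and the approximation factor are of order $n^2$. Section 4 combines two familiar devices: writing a concave function as the minimum of its tangents, as in Alvarez-Melis et al. (2018), and encoding an ordered variable by a chain of nodes (Ishikawa, 2003). Replacing convex costs by piecewise linear ones follows Hochbaum and Shanthikumar (1990).

Our flow solver is that of van den Brand et al. (2023), which builds on Chen et al. (2022). It is used as a black box, so a faster solver, such as the one announced in arXiv:2612.21496, can be substituted.

**Consequences for constrained rankings.** Let a matroid have rank function $\nu$ and rank $r$, and let $c_1\ge\dots\ge c_r\ge0$. Consider the vectors that place these entries on the elements of a basis, in any order, and are zero elsewhere. By the greedy algorithm, their convex hull is $B(g\circ\nu)$. The free matroid gives $\mathcal{PH}(c)$. A transversal matroid gives the rankings of items that can be matched to distinct resources. For this polytope, Theorem 1.1 performs the Euclidean or entropic projection step of online mirror descent, to inverse-polynomial accuracy on polynomially bounded data, in time almost linear in the size of the bipartite graph.

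## 2 Preliminaries

**Base Polytopes.** All set functions vanish on the empty set, and $x(S)=\sum_{i\in S}x_i$. For a submodular function $f$ on $V$, let

$$P(f)=\{x: x(S)\le f(S)\ \ \forall S\subseteq V\},\qquad B(f)=\{x\in P(f):x(V)=f(V)\}.$$

Vectors are extended by zeros, and a function ignores elements outside its ground set. We write $s^+=\max(s,0)$. If $f$ is monotone and $x\in P(f)$, then $x^+\in P(f)$. We use the following facts (Fujishige, 1980, 2005).

- **(F1)** Every point of $P(f)$ lies below a point of $B(f)$. Also, $P(\sum_e f_e)=\sum_eP(f_e)$.
- **(F2)** Each normal cone of $B(f)$ is defined by inequalities of the form $y_i\ge y_j$.
- **(F3)** If $x>0$ and $w$ minimizes $\sum_iw_i^2/x_i$ over $B(f)$, then $w(S)=f(S)$ for every set of the form $S=\{i:w_i<\theta x_i\}$, $\theta\in\mathbb R$.

**Formulas.**

**Definition 2.1.** *A* formula *is a rooted tree. Each node $v$ computes a function $f_v$ on a ground set $V_v$, and is of one of three kinds.*

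- *A* leaf *computes a modular function.*
- *A* unit *has monotone children $c$ and computes $f_v(S)=g_v(\sum_cf_c(S))$ on $V_v=\bigcup_cV_c$. Here $g_v$ is concave, nondecreasing and 1-Lipschitz on $[0,U]$, with $g_v(0)=0$.*
- *A* glue node *has arbitrary children and a ground set $V_v\subseteq W=\bigcup_cV_c$. It computes*
$$f_v(S)=\min\Big\{\sum_cf_c(X): X\subseteq W,\ X\cap V_v=S\Big\},$$
*and we require $f_v(\emptyset)=0$. When $V_v=W$, this is a plain sum.*

*The* size *is the number of nodes plus the total size of the ground sets of the leaves. The* glue depth *is the largest number of glue nodes on a path from the root to a leaf. The* bound *$U\ge2$ is an upper bound on every $|f_v|$ and on the argument of every $g_v$.*

These operations preserve submodularity. We let $D\ge1$ bound the height of the tree, and may assume $D\le p$. Slopes as large as $K>1$ can be pushed to the leaves by rescaling, which multiplies $U$ by at most $K^D$. Three examples will be useful.

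- Any sum of cardinality-based submodular functions is a formula, since each term becomes monotone after adding a modular function.
- A deep submodular function in which each hidden unit feeds one other unit is a formula of glue depth at most one. Its inputs may be used any number of times.
- The cut function of an arc $(i,j)$ of capacity $u$ is
$$\min\{u,\ u|X\cap\{i,j\}|\}-u\,\mathbf 1[j\in X].\tag{2}$$
Hence the maximum flow from a set $S$ of sources to a sink is computed by one glue node. This includes the rank functions of transversal matroids and gammoids.

For a unit, put $\gamma(t)=\max_{0\le y\le U}(g(y)-ty)$. Then $\gamma(1)=0$ and

$$g(y)=\min_{0\le t\le1}\ \{\gamma(t)+ty\}.\tag{3}$$

We count real arithmetic operations, comparisons and roundings. Evaluating $\gamma$, finding a minimizer in (3), and evaluating a univariate cost each count as one operation. For a piecewise linear $g$ with $d$ pieces, the first two can be implemented in $O(\log d)$ time.

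**Bregman Divergence.** Let $d_i(s)=\Delta_{\phi_i}(s,z_i)=\phi_i(s)-\phi_i(z_i)-\phi_i'(z_i)(s-z_i)$. The functions $\phi_i$ may differ.

**Assumption 2.2.** *We are given closed intervals $I_i\subseteq[-2U,2U]$ whose product contains the feasible set of (1). On $I_i$, the function $d_i$ is $(1/U)$-strongly convex and satisfies $|d_i(s)-d_i(s')|\le U|s-s'|^{1/2}$.*

For a suitable $U$, this covers weighted Euclidean distance, relative entropy and binary relative entropy, including the boundaries of their domains.

**Other Notation.** We put $\lambda=\log(pU/\epsilon)$, where $\epsilon$ is the requested accuracy. The notation $\tilde O$ hides a factor $(D\lambda)^{O(1)}$, and $\hat O$ hides a further factor $p^{o(1)}$. Subroutines will be called with $U$ and $1/\epsilon$ replaced by polynomials in $pU/\epsilon$. Such calls are nested only $O(k+1)$ deep, so $\lambda$ changes by a constant factor.

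**Theorem 2.3.** *(van den Brand et al., 2023) A minimum-cost flow on $m$ arcs, with integer capacities, demands and costs of absolute value at most $C$, can be computed deterministically in time $m^{1+o(1)}\log^2C$.*

## 3 Reduction to Minimum-Cost Flow

A *network on $V$* is a directed graph with capacities in $[0,\infty]$. Its nodes are the *terminals* $V$, a *sink* $o$ that no arc leaves, and any number of *hidden* nodes. A *cut* is a node set $X$ with $o\notin X$, and $\operatorname{cap}(X)$ is the total capacity of the arcs leaving $X$. Put

$$\kappa(S)=\min\{\operatorname{cap}(X): X\text{ is a cut},\ X\cap V=S\}.$$

**Definition 3.1.** *The network is an $(\alpha,\eta)$-*model *of $f$ at $x\in P(f)$ if*

$$\kappa(S)\le f(S)-x(S)\le\alpha\,\kappa(S)+\eta\qquad\text{for all }S\subseteq V.$$

*A function given by a formula of size $s$ is* tractable *if, for every $x\in P(f)$ and $\eta>0$, such a model with $2\le\alpha=\tilde O(1)$ and $\tilde O(s)$ arcs can be built in time $\hat O(s)$. Here $\lambda$ is taken with accuracy $\eta$ and with $U\ge\|x\|_\infty$.*

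Tractability is a property of a family of formulas. Each closure result below may increase the hidden exponents by a bounded amount. A modular function is tractable, using arcs $i\to o$ of capacity $f(\{i\})-x_i$.

A model can be moved to any feasible point that lies almost below its base point.

**Lemma 3.2.** *Suppose we have an $(\alpha,\eta)$-model of $f$ at $y$ with $m$ arcs. Let $x\in P(f)$ satisfy $\sum_i(x_i-y_i)^+\le\delta$, and put $m'=m+|V|$. In linear time we obtain an $(\alpha,\eta+\alpha m'\delta)$-model at $x$ with $m'$ arcs.*

*Proof.* Let $h=f-x\ge0$. Add arcs $i\to o$ of capacity $(y_i-x_i)^+$. The new cut function $\kappa_1$ satisfies $\kappa_1\le h+\delta$ and $h\le\alpha\kappa_1+\eta$. Now replace every capacity $u$ by $(u-\delta)^+$. A cut of capacity $C$ then has capacity between $C-m'\delta$ and $(C-\delta)^+$. ∎

All our optimization problems have the following form. We are given a directed graph with nodes $W^+\sqcup W^-\sqcup\{o\}$ and arc set $A$. Each arc $a$ has an interval $[l_a,u_a]\subseteq[-U,U]$ and a convex $U$-Lipschitz cost $\psi_a$. For $\xi\in\mathbb R^A$, let $b(\xi)_i$ be the net inflow at $i\in W^+$, or the net outflow at $i\in W^-$. We are also given submodular functions $f_e$ with $|f_e|\le U$, each on a subset of $W^+$ or of $W^-$. The problem is

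$$\min\ \sum_{a\in A}\psi_a(\xi_a)\quad\text{such that}\quad l\le\xi\le u,\quad b(\xi)=\sum_ex_e,\quad x_e\in P(f_e).\tag{4}$$

With one arc $o\to i$ for each $i\in W^+$, this is separable convex minimization over $P(\sum_ef_e)$ within a box.

**Algorithm 1** `Refine`

*Input:* a feasible point of (4). Repeat $O(\alpha\lambda)$ times:

1. Build a model of each $f_e$ at $x_e$, and add arcs of infinite capacity from its sink to its terminals. Reverse all these arcs if $f_e$ is defined on $W^-$. Identify all sinks with $o$.
2. Interpolate $s\mapsto\psi_a(\xi_a+s)-\psi_a(\xi_a)$ at those points $0,\pm\delta,\pm2\delta,\pm4\delta,\dots$ that lie in its domain. Represent each linear piece by an arc parallel to $a$, or opposite to $a$ if the piece is on the negative side.
3. Round capacities down and unit costs up to multiples of $\delta$. Compute a minimum-cost circulation.
4. Add the resulting net flows to $\xi$ and to the vectors $x_e$.

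**Theorem 3.3.** *Suppose the functions $f_e$ are tractable, and let $s$ be their total size plus the size of the graph. Given a feasible point of (4), `Refine` finds a feasible point with value within $\epsilon$ of the optimum in time $\hat O(s)$.*

The reason is that the models contain, up to small errors, a $1/\alpha$ fraction of the step to the optimum. Appendix A gives the proof.

### 3.1 Sums and Hidden Elements

**Theorem 3.4.** *A glue node with tractable children is tractable.*

*Proof.* Let $G=\sum_cf_c$ on $W$, let $f$ be the function computed by the node, and let $x\in P(f)$. Extended by zeros, $x$ lies in $P(G)$.

Apply Theorem 3.3 to minimize $\sum_{i\in W}(x_i-y_i)^+$ over $y=\sum_cx_c$ with $x_c\in P(f_c)$. Start with every entry of every $x_c$ equal to $-U$, and use a box containing this starting point and $x$. The optimum is zero by (F1), so we obtain a value of at most any prescribed $\delta$.

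The union of models of the $f_c$ at the points $x_c$ is a model of $G$ at $y$, because cut functions and errors add. Lemma 3.2 moves this model to $x$. Its factor and number of arcs have bounds that do not depend on $\delta$, so a polynomially small $\delta$ gives the required error. Finally, declare the elements of $W\setminus V_v$ hidden. This takes the same minimum over $X$ in all three terms of Definition 3.1, and gives a model of $f$ at $x$. ∎

## 4 Models for a Single Unit

Let $a\ge0$ with $a(V)\le U$, and write $g\circ a$ for the function $S\mapsto g(a(S))$. Given $w\in P(g\circ a)$ with $w\ge0$, define

$$L(S,t)=\gamma(t)+t\,a(S)-w(S).$$

By (3), $\min_tL(S,t)=g(a(S))-w(S)\ge0$. We need a network that also records the slope $t$, so that other networks can be attached to it.

**Lemma 4.1.** *Let $R\subset(0,1]$ be finite and let $0<\delta\le1$. In time nearly linear in its size, we can build a network with $O(|V|\log\frac U\delta+|R|)$ arcs whose non-terminal nodes are numbers in $[0,1]$, called* positions. *They include $R$, the sink is position $0$, and the following hold.*

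*(a) For all $S$ and $t\in[0,1]$, the cut consisting of $S$ and the positions greater than $t$ has capacity at most $L(S,t)$.*

*(b) For every cut $X$ of finite capacity, there is a $t\in[0,1]$ such that no position less than $t$ lies in $X$, and $L(X\cap V,t)\le2\operatorname{cap}(X)+\delta$.*

The positions form a chain, and terminal $i$ is joined to positions at geometrically increasing distances from $w_i/a_i$. Appendix B gives the details. In particular, the network is a $(2,\delta)$-model at $w$. Taking $w=x^+$ and applying Lemma 3.2 shows that $g\circ a$ is tractable.

## 5 Models for Nested Units

Consider a tree of units of height at most $D$. Its bottom nodes, which we call *inputs*, are arbitrary tractable monotone functions. Until Section 5.3, the inputs have disjoint ground sets. Let $f$ be the function at the root, and let $n_v$ be the number of units and inputs in the subtree of $v$.

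### 5.1 Lifting a Point

A *lift* assigns a vector $w^v\ge0$ on $V_v$ to each node. We require $w^v\in P(f_v)$ at an input. At a unit we require $w^v\in P(g_v\circ a^v)$, where $a^v$ is the concatenation of the vectors $w^c$ of its children. By induction, $w^v\in P(f_v)$ at every node.

A lift gives a point at which to build a model for each node separately. To find one, we need a vector that can stand in for a function at all slopes simultaneously.

**Lemma 5.1.** *Let $f'$ be tractable and monotone, of size $s$, let $0\le x\le U$, and let $0<\delta\le1$. In time $\hat O(s)$ we can find $w\in P(f')$ with $w\ge0$ such that*

$$\sum_i(x_i-\tau w_i)^+\le\max_S\{x(S)-\tau f'(S)\}+\delta\qquad\text{for all }\tau\in[0,1].$$

The proof, in Appendix C, minimizes the integral of the left side over $\tau$.

**Lemma 5.2.** *Given $x\in P(f)$ with $x\ge0$, we can find a lift with $\sum_i(x_i-w_i^{\rm root})^+\le n_{\rm root}\delta$ in time $\hat O(s)$, where $s$ is the size of $f$.*

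*Proof.* Work upward, applying Lemma 5.1 to $f_v$ at an input and to $g_v\circ a^v$ at a unit. Put

$$M_v(\tau)=\sum_{i\in V_v}(x_i-\tau w_i^v)^+,\qquad \mu_v(\tau)=\max_{S\subseteq V_v}\{x(S)-\tau f_v(S)\}.$$

We claim that $M_v\le\mu_v+n_v\delta$ on $[0,1]$. This is immediate at an input. At a unit, (3) and disjointness give

$$M_v(\tau)-\delta\le\max_t\Big\{\sum_cM_c(\tau t)-\tau\gamma_v(t)\Big\},\qquad\mu_v(\tau)=\max_t\Big\{\sum_c\mu_c(\tau t)-\tau\gamma_v(t)\Big\},$$

so the claim follows by induction. At the root, $\mu(1)=0$. The time bound holds because each element belongs to at most $D+1$ of the sets $V_v$. ∎

### 5.2 `ScaleAndSwitch`: Multiplying by an Unknown Slope

Fix a lift, and from now on let $x=w^{\rm root}$. Let $h_v=f_v-w^v$, so that $0\le h_v\le U$. At a unit, let $L_v$ be the function of Section 4 for $(g_v,a^v,w^v)$. By (3),

$$h_v(S)=\min_{0\le t\le1}\Big\{L_v(S,t)+t\sum_ch_c(S)\Big\}.\tag{5}$$

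Thus $h_v$ contributes to the root with a multiplier $\tau_v$, which is the product of the slopes above $v$. We make a copy of the network of $v$ for each approximate value $\rho$ of this product. Indexing copies by the product, and not by the sequence of slopes, avoids exponential growth.

The sink of each copy becomes a hidden node and serves as a switch. The parent forces the switch on when $\rho$ is below the multiplier. When $\rho$ is much larger than the multiplier, the whole copy can join the source side at little cost. Between these two ranges we need a margin, and the margins must fit together along every path. Put

$$q=1+\frac1D,\qquad R=\{1,q^{-1},\dots,q^{-K}\},\qquad\theta_j=1-\frac{j-1}{2D}\quad(1\le j\le D+1),$$

where $K$ is the least integer with $q^{-K}\le\delta/U$. Then $|R|=O(D\log\frac U\delta)$ and $\frac12\le\theta_j\le1$.

**Algorithm 2** `ScaleAndSwitch`

*Input:* a lift and an accuracy $\delta$.

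1. At an input $v$, let $N_v$ be an $(\alpha,\delta)$-model of $f_v$ at $w^v$, where $\alpha\ge2$. At a unit, let $N_v$ be the network of Lemma 4.1 for $L_v$, $R$ and $\delta$.
2. Make one copy $({\rm root},1)$ of $N_{\rm root}$. Its terminals and sink are those of the output.
3. For each node $v$ at depth $j\ge1$ and each $\rho\in R$, make a copy $(v,\rho)$ of $N_v$, with capacities multiplied by $\rho$ and all nodes hidden. Let $o'$ be its sink and $i'$ its copy of terminal $i$. For each $i\in V_v$, add three arcs:
   - $i\to i'$ of capacity $\infty$;
   - $i'\to i$ of capacity $2D\,(x_i-\theta_{j+1}\rho w_i^v)^+$;
   - $i'\to o'$ of capacity $2D\,(\theta_j\rho w_i^v-x_i)^+$.
4. For each copy $(v,\rho)$ of a unit, each child $c$, and each $\rho'\le\rho$ in $R$, add an arc of infinite capacity from the sink of $(c,\rho')$ to position $\rho'/\rho$ of $(v,\rho)$.

**Lemma 5.3.** *The cut function $\kappa$ of the output satisfies, for every $S$,*

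$$\frac{\kappa(S)}{3D^2|R|}\ \le\ f(S)-x(S)\ \le\ 3\alpha\,\kappa(S)+3n_{\rm root}\delta.$$

*Proof of the right inequality.* Let $X$ be a cut of finite capacity with $X\cap V=S$. Call a copy *on* if its sink is outside $X$. The root copy is on. Let $C_v$ be the capacity cut among the arcs that Steps 2 and 3 create for the subtree of $v$. We show by induction on the height $r$ of $v$ that

$$(v,\rho)\text{ is on}\quad\Longrightarrow\quad\rho\,h_v(S)\le q^r(\alpha C_v+n_v\delta).\tag{6}$$

Since $q^D<3$, the case of the root proves the inequality.

Let $S'=\{i\in V_v:i'\in X\}$, with $S'=S$ at the root. The arcs $i\to i'$ force $S'\supseteq S\cap V_v$. For each $i\in S'\setminus S$, both $i'\to i$ and $i'\to o'$ are cut. Their total capacity is at least

$$2D(\theta_j-\theta_{j+1})\rho w_i^v=\rho w_i^v.$$

These arcs therefore contribute at least $\rho\,w^v(S'\setminus S)$.

If $v$ is an input, monotonicity gives $h_v(S)\le h_v(S')+w^v(S'\setminus S)$. Since the copy is on, $X$ restricts to a cut of $N_v$. The model property bounds $h_v(S')$, and (6) follows.

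If $v$ is a unit, take $t$ from Lemma 4.1(b), applied to this copy. We have $L_v(S,t)\le L_v(S',t)+w^v(S'\setminus S)$. Hence $\rho L_v(S,t)$ is at most $\delta$ plus $\alpha$ times the capacity cut in the copy and its Step 3 arcs. By (5), it remains to bound $\rho t\,h_c(S)$ for each child $c$.

If no element of $R$ is less than $\rho t$, then $\rho t\le\delta/U$, so $\rho t\,h_c(S)\le\delta$. Otherwise, let $\rho'$ be the largest such element, so that $\rho t\le q\rho'$. Position $\rho'/\rho$ is less than $t$ and so lies outside $X$. The arc from Step 4 then forces $(c,\rho')$ to be on. By induction,

$$\rho t\,h_c(S)\le q\rho'h_c(S)\le q^r(\alpha C_c+n_c\delta).$$

Summing over the children proves (6). ∎

*Proof of the left inequality.* Fix $S$. At each unit, let $t_v$ attain the minimum in (5). Set $\tau_{\rm root}=1$, and $\tau_c=\tau_vt_v$ for each child $c$ of $v$. Define

$$E_v=\tau_vh_v(S)+\sum_{i\in V_v\cap S}(\tau_vw_i^v-x_i)^++\sum_{i\in V_v\setminus S}(x_i-\tau_vw_i^v)^+.\tag{7}$$

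Equivalently,

$$E_v=\tau_vf_v(S)-x(S\cap V_v)+\sum_{i\in V_v}(x_i-\tau_vw_i^v)^+.\tag{8}$$

We first show that $\sum_cE_c\le E_v$ at each unit. Let $T=\{i\in V_v:x_i>\tau_vt_va_i^v\}$. Since $L_v(T,t_v)\ge0$,

$$\begin{aligned}\sum_{i\in V_v}(x_i-\tau_vt_va_i^v)^+&=x(T)-\tau_vt_va^v(T)\\&\le\tau_v\gamma_v(t_v)+x(T)-\tau_vw^v(T)\\&\le\tau_v\gamma_v(t_v)+\sum_{i\in V_v}(x_i-\tau_vw_i^v)^+.\end{aligned}$$

Combining this with (8) and $f_v(S)=\gamma_v(t_v)+t_v\sum_cf_c(S)$ gives the claim. All $E_v$ are nonnegative, and $E_{\rm root}=f(S)-x(S)$. So the values $E_v$ at any one depth sum to at most $f(S)-x(S)$.

We now build a cut $X$ with terminal set $S$. For a copy $(v,\rho)$ at depth $j\ge0$, there are two cases.

- If $\theta_{j+1}\rho>\tau_v$, the copy is *idle*. Put all its nodes in $X$.
- Otherwise the copy is *active*. The root copy is active. Choose a cut of $N_v$ with terminal set $S\cap V_v$ and capacity at most $h_v(S)$. At an input, take a minimum cut. At a unit, take the cut of Lemma 4.1(a) with $t=t_v$. If $j\ge1$ and $\theta_j\rho>\tau_v$, also put the sink of the copy in $X$. This cuts no new arc of $N_v$, since none leaves its sink.

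A copy at depth $j\ge1$ is therefore on exactly when $\theta_j\rho\le\tau_v$.

No arc $i\to i'$ is cut. Suppose that the head of an arc from Step 4 is outside $X$. Then $(v,\rho)$ is active and $\rho'/\rho\le t_v$. It follows that

$$\theta_{j+1}\rho'\le\theta_{j+1}\rho\,t_v\le\tau_vt_v=\tau_c.$$

As $c$ has depth $j+1$, the copy $(c,\rho')$ is on. The tail is thus outside $X$, and the arc is not cut.

It remains to bound the cost of each non-root copy together with its Step 3 arcs.

- An idle copy cuts only the arcs $i'\to i$ with $i\notin S$. Since $\theta_{j+1}\rho>\tau_v$, these cost at most $2D$ times the third term of (7).
- An active copy has $\rho\le2\tau_v$, so its internal arcs cost at most twice the first term of (7). It cuts no arc $i'\to i$. If it is on, it also cuts the arcs $i'\to o'$ with $i\in S$. Since $\theta_j\rho\le\tau_v$, these cost at most $2D$ times the second term of (7).

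Each such copy costs at most $2DE_v$, and the root copy costs at most $f(S)-x(S)$. Summing over $|R|$ scales and $D$ depths gives $\operatorname{cap}(X)\le(1+2D^2|R|)(f(S)-x(S))$. ∎

**Theorem 5.4.** *A tree of units of height at most $D$, applied to tractable monotone inputs on disjoint ground sets, is tractable.*

*Proof.* Divide the capacities of the output of `ScaleAndSwitch` by $3D^2|R|$. By Lemma 5.3, the result is a $(9\alpha D^2|R|,\,3n_{\rm root}\delta)$-model at $w^{\rm root}$. If the input models have $m$ arcs in total, the number of arcs is

$$O\Big(|R|\big(m+D|V|\log\tfrac U\delta\big)+n_{\rm root}|R|^2\Big).$$

Given $x\in P(f)$ and $\eta$, take $\delta=\eta/(6n_{\rm root})$. This fixes bounds $\alpha'$ and $m'$ on the factor and the number of arcs, valid for every lift. Apply Lemma 5.2 to $x^+$, with a smaller accuracy parameter, to get a lift with

$$\sum_i(x_i-w_i^{\rm root})^+\le\frac{\eta}{2\alpha'(m'+|V|)}.$$

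Build the model for this lift and move it to $x$ by Lemma 3.2. Its error is at most $\eta$. ∎

### 5.3 Handling Repeated Elements

Suppose now that the inputs overlap. Give each input its own copies of its elements, and let $f'$ be the resulting function, to which Theorem 5.4 applies. Join each element to each of its copies by an arc of capacity $U$. Since $f'$ is monotone and $0\le f'\le U$, minimizing $f'$ plus the cut functions of these arcs over the copies gives $f$.

By (2) and Section 4, each arc contributes two tractable functions. Theorem 3.4 therefore shows that $f$ is tractable. The size has grown by only a constant factor.

**Theorem 5.5.** *For fixed $k$, formulas of glue depth at most $k$ are tractable.*

*Proof.* Split the formula into leaves, glue nodes, and maximal trees of units. A path from the root meets at most $k$ glue nodes and $k+1$ such trees. Apply Theorem 3.4 and the argument above from the bottom up. The closure results are nested $O(k+1)$ deep, regardless of $D$. ∎

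## 6 Handling General Separable Bregman Divergences

Problem (4) is stated for the polyhedra $P(f)$, where a feasible point is easy to find. We reach the base polytopes by penalizing the deficit $F_1(V)-x(V)$. The next lemma shows that a polynomial penalty is enough.

**Lemma 6.1.** *Suppose that $Q=B(F_1)\cap B(F_2)$ is nonempty, and let $n=|V|$. For every $x\in P(F_1)\cap P(F_2)$ there is an $x^\circ\in Q$ with $\|x-x^\circ\|_1\le4n\,(F_1(V)-x(V))$.*

Appendix D gives the proof.

*Proof of Theorem 1.1(a).* Let $0<\delta<1$. If $I_i$ has length less than $\delta$, replace $d_i$ by its value at an endpoint. Otherwise, interpolate $d_i$ on a uniform grid of $I_i$ with spacing in $[\delta/2,\delta]$, and extend the end pieces linearly. The resulting function $\tilde d_i$ is convex and $\Lambda$-Lipschitz with $\Lambda=2U/\sqrt\delta$. It is within $U\sqrt\delta$ of $d_i$ on $I_i$.

Write $d=\sum_id_i$ and $\tilde d=\sum_i\tilde d_i$, and consider

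$$\min\ \tilde d(x)+(4n\Lambda+1)\big(F_1(V)-x(V)\big)\quad\text{over}\quad P(F_1)\cap P(F_2)\cap[-2U,2U]^V.$$

Up to an additive constant, this is an instance of (4). Take $W^+$ and $W^-$ to be copies of $V$ carrying $F_1$ and $F_2$, and let $x_i$ be the flow on an arc from the second copy of $i$ to the first. The vector with all entries $-U$ is feasible. Theorems 3.3 and 5.5 give a feasible $x$ with value within $\delta$ of the optimum.

Let $x^*$ solve (1), let $\beta=F_1(V)-x(V)\ge0$, and take $x^\circ$ from Lemma 6.1. Then

$$\tilde d(x^\circ)+\beta\le\tilde d(x)+(4n\Lambda+1)\beta\le\tilde d(x^*)+\delta.$$

By strong convexity and the optimality of $x^*$ over $Q$,

$$\frac{\|x^\circ-x^*\|_2^2}{2U}+\beta\le d(x^\circ)-d(x^*)+\beta\le\delta+2nU\sqrt\delta.$$

Since $\|x-x^\circ\|_1\le4n\beta$, a choice $\delta=(\epsilon/(nU))^{O(1)}$ gives $\|x-x^*\|_\infty<\epsilon$. ∎

*Proof of Theorem 1.1(b).* Let $x^*$ be the Euclidean projection of $0$ onto $B(F_1)$. Use part (a) to compute $x$ with $\|x-x^*\|_\infty<\delta=\epsilon/(3n^2)$. One of the $n+1$ numbers $\theta\in\{0,3\delta,\dots,3n\delta\}$ is at distance more than $\delta$ from every $x_i$. For this $\theta$, the set $S=\{i:x_i<\theta\}$ equals $\{i:x_i^*<\theta\}$. By (F3) with unit weights,

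$$F_1(S)=x^*(S)\le\sum_i\min(x_i^*,0)+n\theta\le\min F_1+\epsilon.\qquad∎$$

## 7 Shared Subformulas

In a *circuit*, a node may have several parents, and the size also counts the wires. A circuit can be unfolded into a formula, but this may increase its size greatly. The following reduction is evidence that sharing makes the problem harder, even at constant depth.

**Proposition 7.1.** *If Theorem 1.1(a) held for circuits of depth five without glue nodes, with $F_1=F_2$ and the Euclidean divergence, then the triangles through every vertex of a graph with $m$ edges could be counted in $m^{1+o(1)}$ operations.*

*Proof.* Let $A$ be the adjacency matrix of a simple graph on $[n]$ with no isolated vertices. Three layers of identity units, with $O(m)$ wires, compute $y_u(S)=\sum_{i\in S\cap[n]}(A^3)_{ui}\le n^3$ for all vertices $u$. Introduce a new element $u'$ for each $u$, and put

$$F(S)=\sum_u\min\{n^3,\ y_u(S)+n^3\,\mathbf 1[u'\in S]\}.$$

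In the greedy vertex of $B(F)$ for the order $1,1',2,2',\dots$, coordinate $u'$ equals $n^3-y_u([u])$. For the order $1',1,2',2,\dots$, it equals $n^3-y_u([u-1])$. The difference is $(A^3)_{uu}$, which is twice the number of triangles through $u$.

Each of these greedy vertices $x$ is an integer vector with entries in $[0,n^4]$. Let $z$ decrease by $n^4$ at each step of the corresponding order. Then $z-x$ is nonincreasing in that order, so $x$ maximizes $\langle z-x,\cdot\rangle$ over $B(F)$. Thus $x$ is the projection of $z$. Two projections with $\epsilon=\frac12$, followed by rounding, give all the counts. ∎

Abboud and Vassilevska Williams (2014) conjecture that even detecting a triangle is impossible in $m^{1+o(1)}$ time. For formulas, we do not know whether the polynomial dependence on $D$ or the bound on the glue depth can be removed.

## Appendix: Omitted Proofs

### A Proof of Theorem 3.3

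**Flows in a model.** Take an $(\alpha,\eta)$-model of $f$ at $x$, and add infinite arcs from the sink to the terminals. Consider flows that are conserved at the hidden nodes.

(i) If such a flow has net outflow vector $y$ at the terminals, then $y(S)\le\kappa(S)\le f(S)-x(S)$ for all $S$. Hence $x+y\in P(f)$.

(ii) If $x+y\in P(f)$, then $y/\alpha$ is the net outflow vector of such a flow, once *extra* arcs $i\to o$ of capacity $\eta$ are added. To see this, give the sink the supply $-y(V)/\alpha$. By Gale's theorem (1957), it suffices that the supply of every node set $X$ is at most the capacity leaving $X$. If $o\notin X$ and $S=X\cap V$, this holds because $y(S)/\alpha\le\kappa(S)+\eta|S|$. If $o\in X$, then either an infinite arc leaves $X$, or $X$ contains every terminal and has supply zero.

**Feasibility.** By (i) and conservation at $W^+\cup W^-$, each iteration preserves feasibility. The entries of each $x_e$ are at most $U$, and $\sum_ex_e=b(\xi)$, so $\|x_e\|_\infty=O(sU)$ throughout.

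Let $r_a(\cdot)=\psi_a(\xi_a+\cdot)-\psi_a(\xi_a)$, and let $\ell_a\ge r_a$ be its interpolant. By convexity, $\ell_a(y)$ is the least unrounded cost of sending a net amount $y$ through the arcs representing $a$. The change in the objective is therefore at most the cost of the circulation.

**Progress.** Let $(\xi^*,x_e^*)$ be optimal, let $\Gamma$ be the current gap, and put $y_a=\xi_a^*-\xi_a$. We construct a comparison circulation. In each model, route $(x_e^*-x_e)/\alpha$ as in (ii). Along each $a\in A$, route $y_a/\alpha$ as follows.

If $|y_a|\ge\delta$, let $b$ be the breakpoint between $0$ and $y_a$ that is farthest from $0$. Then $|b|\ge|y_a|/2\ge|y_a|/\alpha$. By convexity,

$$\ell_a(y_a/\alpha)\le\frac{y_a}{\alpha b}\,r_a(b)\le\frac{r_a(y_a)}{\alpha},$$

and we use the arcs representing $a$. If $|y_a|<\delta$, we use an extra arc of cost zero, and note that $0\le r_a(y_a)/\alpha+U\delta$.

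With the rounded costs, this circulation costs at most $-\Gamma/\alpha+3|A|U\delta$. Regard the extra arcs as having capacity zero, and let $m$ be the total number of arcs in the models. The circulation exceeds the rounded capacities by a total of at most $Z=s\eta+(m+|A|)\delta$.

Decompose it into simple cycles. Removing cycles of total weight at most $Z$ makes it feasible. A simple cycle contains at most $|W^+|+|W^-|+1$ arcs of nonzero cost, each of absolute cost at most $U+1$. The minimum cost is therefore at most

$$-\Gamma/\alpha+O(sUZ).$$

The bounds on $\alpha$ and $m$ depend only polylogarithmically on $1/\eta$. We can thus choose $\eta$ and $\delta$ polynomially small so that the error term is at most $\epsilon/(2\alpha)$. The next gap $\Gamma'$ then satisfies

$$\Gamma'-\epsilon/2\le(1-1/\alpha)(\Gamma-\epsilon/2).$$

Initially $\Gamma\le2U^2|A|$, so $O(\alpha\lambda)$ iterations suffice.

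**Cost of an iteration.** The network has $\tilde O(s)$ arcs. Cycles that avoid the arcs representing $A$ have cost zero and can be discarded. The remaining cycles have total weight at most $2U|A|$, so all capacities can be truncated at the next multiple of $\delta$ above this value. After division by $\delta$, the capacities and costs are integers with $O(\lambda)$ bits. Theorem 2.3 then gives time $\hat O(s)$. ∎

### B Proof of Lemma 4.1

We have $0\le w_i\le g(a_i)\le a_i$. Elements with $a_i=0$ do not affect $L$ and receive no arcs. For the others, put $r_i=w_i/a_i\in[0,1]$. Then

$$L(S,t)=\sigma(t)+\sum_{i\in S}a_i(t-r_i)^++\sum_{i\notin S}a_i(r_i-t)^+,\tag{9}$$

where $\sigma(t)=\gamma(t)-\sum_ia_i(r_i-t)^+$. Since $\sigma(t)=\min_SL(S,t)$, we have $\sigma\ge0$. Also $\sigma(1)=0$.

Let $J$ be the least integer with $U2^{-J}\le\delta$. The positions are $0$, $1$, the elements of $R$, the numbers $r_i$, and those numbers $r_i\pm2^{-j}$ with $0\le j\le J$ that lie in $[0,1]$. Create the following arcs, omitting any that would leave the sink.

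- For consecutive positions $b<b'$, create $b\to b'$ with infinite capacity and $b'\to b$ with capacity $\min_{[b,b']}\sigma$.
- For each $i$ and $j$, create $i\to r_i+2^{-j}$ and $r_i-2^{-j}\to i$, each with capacity $a_i2^{-j-1}$, whenever the position exists.

On $[b,b']$, the function $\sigma$ equals $\gamma(t)+ty$ plus a constant, where $y=\sum_{r_i\ge b'}a_i$. Its minimizer is found by clipping a minimizer of (3) to $[b,b']$. All capacities can therefore be computed by sorting and prefix sums.

Consider a cut with terminal set $S$ that contains every position greater than $t$ and none less than $t$. Let $a_is_i$ be the term of $i$ in (9), so that $0\le s_i\le1$. Let $C_i$ be the cut capacity of the arcs at $i$. Only the outgoing arcs can be cut if $i\in S$, and only the incoming arcs otherwise. Of these, the arc with index $j$ is cut if $2^{-j}<s_i$, and is not cut if $2^{-j}>s_i$. Summing the geometric series gives

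$$\tfrac12a_i(s_i-2^{-J})\le C_i\le a_is_i.\tag{10}$$

In (a), at most one arc between positions is cut, and its capacity is at most $\sigma(t)$. The claim follows from (9) and (10).

In (b), the infinite arcs force the positions in $X$ to form an upper segment. If this segment is empty, take $t=1$. Otherwise exactly one arc $b'\to b$ is cut, and we take $t$ to minimize $\sigma$ on $[b,b']$. In both cases the arcs between positions contribute exactly $\sigma(t)$. By (9) and (10), $L(S,t)\le2\operatorname{cap}(X)+a(V)2^{-J}\le2\operatorname{cap}(X)+\delta$. ∎

### C Proof of Lemma 5.1

For $w\in P(f')$ with $w\ge0$, put

$$e_w(\tau)=\sum_i(x_i-\tau w_i)^+-\max_S\{x(S)-\tau f'(S)\}.$$

The first term equals $\max_S\{x(S)-\tau w(S)\}$, so $e_w\ge0$. Both terms are nonincreasing and $U$-Lipschitz in $\tau$, so $e_w$ is $U$-Lipschitz.

There is a feasible $w$ with $e_w\equiv0$. If $x>0$, take the base in (F3), which is nonnegative because $f'$ is monotone. Every set $S=\{i:x_i>\tau w_i\}$ then has $w(S)=f'(S)$, so $e_w(\tau)=0$. The case $x\ge0$ follows by taking a limit in the compact set $B(f')$.

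Consequently, $\int_0^1e_w$ is the optimality gap of $w$ in the problem

$$\min\ \sum_i\int_0^1(x_i-\tau w_i)^+\,d\tau\quad\text{over}\quad P(f')\cap[0,U]^V.$$

The $i$th term is $x_i-w_i/2$ when $w_i\le x_i$, and $x_i^2/(2w_i)$ otherwise. It is convex and 1-Lipschitz. Starting from $w=0$, Theorem 3.3 finds $w$ with $\int_0^1e_w\le\delta^2/(4U)$. If $e_w$ exceeded $\delta$ at some point, it would exceed $\delta/2$ on a subinterval of $[0,1]$ of length $\delta/(2U)$, which contradicts this bound. ∎

### D Proof of Lemma 6.1

Since $Q$ is nonempty, $F_1(V)=F_2(V)$. Put $\beta=F_1(V)-x(V)$. By (F1), there are points $x^j\in B(F_j)$ with $\|x^j-x\|_1=\beta$ for $j=1,2$.

Let $x^\circ$ be a point of $Q$ nearest to $x$ in the $\ell_1$-norm. By optimality, the normal cone of $Q$ at $x^\circ$ contains a vector $y$ with $\|y\|_\infty\le1$ and $\langle y,x-x^\circ\rangle=\|x-x^\circ\|_1$. Since both sets are polyhedra, $y=y^1+y^2$ with $y^j$ normal to $B(F_j)$ at $x^\circ$.

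By (F2), the conditions on $y^1$ and $y-y^1$ form a feasible system of difference constraints on $y^1$, with right-hand sides in $[-2,2]$. Shortest-path distances give a solution with $\|y^1\|_\infty\le2(n-1)$, and then $\|y^2\|_\infty\le2n$. Using $\langle y^j,x^j-x^\circ\rangle\le0$, we obtain

$$\|x-x^\circ\|_1=\sum_{j=1}^2\langle y^j,x-x^\circ\rangle\le\sum_{j=1}^2\langle y^j,x-x^j\rangle\le4n\beta.\qquad∎$$
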